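# Sharp Lower Asymptotics of Constrained Quantization at the Reach of the Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^D$ be uniformly $\rho$-prox-regular. Let $P$ be a compactly supported probability such that $P(B(x,t))\le Mt^k$ and $0<\operatorname{dist}(\cdot,S)\le\rho$ on $\operatorname{supp}P$. Qian's lower estimate for the excess of quantization with centers in $S$ carries the weight $1-\operatorname{dist}(\cdot,S)/\rho$, which vanishes at distance $\rho$. We prove an estimate that includes this endpoint and needs no growth condition. If the $n$-point excess is $o(n^{-2/k-2/d})$ for some $0<d<k$, then some Borel nearest-point selector sends $P$ to a measure carried by an $\mathcal H^d$-null set. Consequently, the upper quantization dimension of the additive excess is at least
$$
\frac{kd_*}{2(k+d_*)}\quad(d_*\le k),\qquad \frac k4\quad(d_*\ge k),
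$$
where $d_*$ is the infimum of the Hausdorff dimensions of the projected measures. This bound is attained for all $k,d_*>0$, in an ambient dimension depending on them. Under the same hypotheses the lower quantization dimension can be zero. If distances up to $(1+\eta)\rho$ are allowed, for any $\eta>0$, the excess can decay arbitrarily fast.

## 1. Introduction

### 1.1. Background and the problem

In ordinary quantization, an upper bound on the mass of balls forces a polynomial lower bound on the error; see Graf and Luschgy [GL]. When the centers must lie in a closed set $S$ away from the source, the error decreases to a positive baseline, and one studies the excess over that baseline. Pandey and Roychowdhury [PR1, PR2] compute it for several uniform and Cantor distributions.

Qian [Q] compares the excess with ordinary quantization of the projected measure $\mu=T_*P$, where $T$ selects a nearest point in $S$. The upper comparison holds for every closed set. The lower comparison assumes a growth condition
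$$
|x-a|^r-\operatorname{dist}(x,S)^r\ge w(x)|a-T(x)|^\beta. \tag{1.1}
$$
With a constant weight, the resulting power law also follows from the distortion bound of Riegler, Koliander and Bölcskei [RKB]. For a uniformly $\rho$-prox-regular set, [Q, Example 21] verifies (1.1) with $r=\beta=2$ and $w=1-\operatorname{dist}(\cdot,S)/\rho$. This gives an excess of order at least $n^{-2/d}$ when $\mu$ is $d$-regular and the source lies at distance less than $\rho$.

We determine how far this estimate extends. At distance exactly $\rho$ the weight vanishes, and the rate really changes: for the two strands of a double helix it is $n^{-4}$ instead of $n^{-2}$ (Example 8). Condition (1.1) can even fail for every $\beta$. A polynomial lower bound nevertheless holds along a subsequence. It involves the dimension of the source as well as that of the projected measure, and its formula changes where the two agree. We show that the bound is sharp over all ambient dimensions, that the subsequence is necessary, and that no such bound holds at any larger distance.

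In place of (1.1) we use an inequality for two centers: the source points for which both are almost nearest lie in one small ball. The closest earlier statement known to us concerns exact ties. Aamari et al. [AKC+, Lemma 3.2] show that two non-antipodal nearest points on a compact manifold, at distance equal to the reach, are joined in the manifold by a circular arc. Our inequality rests on the classical midpoint estimate for sets of positive reach [V, BLW], whose proof we include. The constraints in the sharp examples are deformations of the Clifford focal submanifolds of Ferus, Karcher and Münzner [FKM].

### 1.2. Notation and main results

Let $P$ be a Borel probability with compact support $K\subset\mathbb R^D$, and let $S$ be nonempty and closed. Write $b(x)=\operatorname{dist}(x,S)$ and $\pi_S(x)=\{a\in S:|x-a|=b(x)\}$. For $0<r<\infty$, put
$$
e_{n,r}=\inf_{\alpha\subset S,\ 1\le|\alpha|\le n}\|\operatorname{dist}(\cdot,\alpha)\|_{L^r(P)},\qquad L_r=\|b\|_{L^r(P)},
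$$
$$
\widetilde e_{n,r}=e_{n,r}-L_r,\qquad \Delta_{n,r}=e_{n,r}^r-L_r^r .
$$
The infimum is attained and $e_{n,r}\downarrow L_r$ [Q, Lemmas 7 and 8]. Define
$$
\underline{\dim}_Q^{\,r}(P;S)=\liminf_{n\to\infty}\frac{\log n}{-\log\widetilde e_{n,r}},\qquad
\overline{\dim}_Q^{\,r}(P;S)=\limsup_{n\to\infty}\frac{\log n}{-\log\widetilde e_{n,r}},
$$
with value zero if the excess is eventually zero. These are the additive dimensions of [Q]. When $L_r>0$, the dimensions defined by $\Delta_{n,r}^{1/r}$ are $r$ times as large.

A *selector* is a Borel map $T:K\to S$ with $T(x)\in\pi_S(x)$. Selectors exist by [Q, Lemma 4]. Put
$$
\dim_H^*\mu=\inf\{\dim_HZ:Z\text{ Borel},\ \mu(Z)=1\},\qquad d_*=\inf_T\dim_H^*T_*P.
$$

A unit vector $\nu$ is a proximal normal at $y\in S$ if $y\in\pi_S(y+t\nu)$ for some $t>0$. The set $S$ is *uniformly $\rho$-prox-regular* if every such pair satisfies
$$
\langle\nu,a-y\rangle\le\frac{|a-y|^2}{2\rho}\qquad(a\in S). \tag{1.2}
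$$
By Federer [F, Theorem 4.8(7)], this holds whenever $S$ has reach at least $\rho$, that is, whenever every point at distance less than $\rho$ from $S$ has a unique nearest point.

Our hypotheses, with $0<\rho<\infty$ and $k,M>0$, are
$$
S\text{ is uniformly }\rho\text{-prox-regular},\qquad 0<b\le\rho\text{ on }K, \tag{R1}
$$
$$
P(B(x,t))\le Mt^k\qquad(x\in\mathbb R^D,\ t>0). \tag{R2}
$$
Set
$$
\Gamma(k,d)=\begin{cases}\dfrac{kd}{2(k+d)},&0\le d\le k,\\[6pt] \dfrac k4,&d\ge k.\end{cases}
$$

**Theorem 1 (Endpoint lower estimate).** *Assume (R1) and (R2), and let $0<r<\infty$.*

1. *If $0<d<k$ and $n^{2/k+2/d}\Delta_{n,r}\to0$, then there are a selector $T$ and a Borel set $Z$ with $T_*P(Z)=1$ and $\mathcal H^d(Z)=0$.*
2. *One has $\overline{\dim}_Q^{\,r}(P;S)\ge\Gamma(k,d_*)$.*

Nearest points need not be unique. The first assertion is a partial converse to [Q, Theorem 1], where a selector with a small projected support yields fast decay.

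Call $(P,S)$ a *$(k,d)$-regular pair* if $P$ is Ahlfors $k$-regular, every point of $K$ has a unique nearest point, and the projected measure is Ahlfors $d$-regular. Here Ahlfors $s$-regularity means that small balls of radius $t$ centered in the support have mass comparable to $t^s$. Such a pair satisfies (R2) and has $d_*=d$. In the next two theorems the ambient dimension depends on $k$ and $d$.

**Theorem 2 (Sharpness).** *For all $k,d>0$ there is a $(k,d)$-regular pair, with $S$ uniformly $1$-prox-regular and $b=1$ on $K$, such that*
$$
\overline{\dim}_Q^{\,r}(P;S)=\Gamma(k,d)\qquad(0<r<\infty).
$$
*If $d<k$, the pair also satisfies $0<\limsup_n n^{2/k+2/d}\Delta_{n,r}<\infty$.*

**Theorem 3 (Limits of the estimate).** *There are $(k,d)$-regular pairs of each of the following kinds, with $S$ uniformly $1$-prox-regular.*

1. *Given $0<k\le d$, a pair with $b=1$ on $K$ and $\underline{\dim}_Q^{\,r}(P;S)=0$ for all $0<r<\infty$.*
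2. *Given $k,d,\eta>0$ and a positive sequence $(\varepsilon_n)$, a pair with $1<b\le1+\eta$ on $K$ and $\Delta_{n,r}=O(\varepsilon_n)$ for all $0<r<\infty$.*

For the first pair, (1.1) fails for every $\beta>0$ and every Borel weight that is positive on a set of positive mass. Otherwise [Q, Theorem 19] would give $\Delta_{n,r}\ge cn^{-\beta/d}$ for all $n$. Thus Theorem 1 cannot be obtained by verifying that growth condition. We do not determine the best bound in each fixed ambient dimension, although Example 8 attains $\Gamma(1,1)$ in $\mathbb R^3$.

Section 2 proves the two-center inequality, and Section 3 proves Theorem 1. Section 4 gives two elementary examples and then the constructions for Theorems 2 and 3.

## 2. Preliminary Results

### 2.1. Reduction to order two

Put $g(x,a)=|x-a|^2-b(x)^2$, which is nonnegative for $a\in S$. Then
$$
\Delta_{n,2}=\inf_{\alpha\subset S,\ 1\le|\alpha|\le n}\int\min_{a\in\alpha}g(x,a)\,dP(x).
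$$

**Lemma 4.** *If $b>0$ on $K$, then $\widetilde e_{n,r}\asymp\Delta_{n,r}\asymp\Delta_{n,2}$ for each $0<r<\infty$, with constants independent of $n$.*

*Proof.* Fix $a_0\in S$. Replacing a sufficiently distant center by $a_0$ reduces its distance to every point of $K$. We may therefore take all centers in a fixed compact subset of $S$. The numbers $b(x)$, $|x-a|$, $L_r$ and $e_{n,r}$ then lie in a fixed compact subinterval of $(0,\infty)$. For $s\le t$ in that interval, $t-s\asymp t^r-s^r\asymp t^2-s^2$. Apply this to the integrands and to the pair $L_r\le e_{n,r}$. ∎

By Lemma 4 and a dilation, it suffices to prove the theorems for $r=2$ and $\rho=1$.

### 2.2. The two-center inequality

**Lemma 5.** *Let $S$ be uniformly $1$-prox-regular and let $a,a'\in S$ be distinct. There is $z\in\mathbb R^D$ such that*
$$
\frac{g(x,a)+g(x,a')}2\ge\min\Big\{\frac{|a-a'|^2}8,\,1\Big\}\,|x-z|^2\qquad\text{whenever }b(x)\le1. \tag{2.1}
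$$

*Proof.* Put $c=(a+a')/2$ and $t=|a-a'|/2$. The left side of (2.1) equals $|x-c|^2+t^2-b(x)^2$. If $t\ge1$, take $z=c$.

Suppose $t<1$, and put $s=1-\sqrt{1-t^2}$. Then $t^2=2s-s^2$ and $s\ge t^2/2$. Choose $p\in\pi_S(c)$ and write $l=|c-p|\le t$. If $l>0$, apply (1.2) at $p$, with normal $(c-p)/l$, to both $a$ and $a'$. Averaging gives $l\le(l^2+t^2)/2$, that is, $(1-l)^2\ge1-t^2$. Since $l<1$, we obtain $l\le s$. This also holds when $l=0$.

Define $z$ by $c=(1-s)p+sz$, so that $|p-z|=l/s\le1$. Since $p\in S$,
$$
\begin{aligned}
|x-c|^2&=(1-s)|x-p|^2+s|x-z|^2-s(1-s)|p-z|^2\\
&\ge(1-s)b(x)^2+s|x-z|^2-s(1-s).
\end{aligned}
$$
Adding $t^2-b(x)^2$ shows that the left side of (2.1) is at least $s\big(|x-z|^2+1-b(x)^2\big)$. ∎

**Lemma 6.** *Assume (R1) with $\rho=1$, and (R2). Let $\alpha\subset S$ be finite, $0<\varepsilon\le1$ and $u>0$. Let $Y$ be the set of $x\in K$ for which there are $a,a'\in\alpha$ with*
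$$
|a-a'|\ge u,\qquad g(x,a)\le\varepsilon,\qquad g(x,a')\le\varepsilon.
$$
*Then $P(Y)\le M|\alpha|^2(3\sqrt\varepsilon/u)^k$.*

*Proof.* If a pair $a,a'$ occurs for some $x$, then $|x-a|,|x-a'|\le\sqrt2$, so $|a-a'|^2\le8$. By Lemma 5, all points $x$ belonging to this pair lie in one ball of radius $3\sqrt\varepsilon/u$. Apply (R2) and sum over the pairs. ∎

## 3. Lower Asymptotics at the Reach

Assume (R1) with $\rho=1$, and (R2). In Sections 3.1 and 3.2, fix $0<d<k$, put $\tau=2/k+2/d$, and suppose that $n^\tau\Delta_{n,2}\to0$.

Let $\alpha_j$ be an optimal codebook for $e_{2^j,2}$. Let $a_j(x)\in\alpha_j$ be nearest to $x$, with ties resolved by a fixed ordering. Markov's inequality gives
$$
P\big\{x:\max\{g(x,a_j(x)),\,g(x,a_{j+1}(x))\}>\varepsilon\big\}\le2\Delta_{2^j,2}/\varepsilon. \tag{3.1}
$$

### 3.1. Convergence of the optimal quantizers

**Lemma 7.** *There is a selector $T$ such that $a_j\to T$ $P$-almost everywhere.*

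*Proof.* Since $d<k$, we have $\tau>4/k$. Choose $\sigma\in(4/k,\tau)$, and then $\zeta>0$ with $k(\sigma/2-\zeta)>2$. Apply (3.1) with $\varepsilon=2^{-j\sigma}$, and Lemma 6 with the same $\varepsilon$, with $u=2^{-j\zeta}$ and with $\alpha=\alpha_j\cup\alpha_{j+1}$. This gives
$$
P\{|a_j-a_{j+1}|\ge2^{-j\zeta}\}\le C2^{-j(\tau-\sigma)}+C2^{2j-jk(\sigma/2-\zeta)}.
$$
The right side is summable. By the Borel–Cantelli lemma, $a_j(x)$ converges for almost every $x$.

The same lemma, applied to (3.1), gives $g(x,a_j(x))\to0$ almost everywhere. Since $S$ is closed, the limit belongs to $\pi_S(x)$. On the exceptional Borel null set, use any selector. ∎

### 3.2. The projected measure of the limit

We show that if $T_*P$ is too spread out, then on a set of positive mass the quantizers move too slowly to reach $T$.

*Proof of Theorem 1(1).* Take $T$ from Lemma 7. Put $\mu=T_*P$ and
$$
Z=\Big\{y:\limsup_{t\downarrow0}t^{-d}\mu(B(y,t))=\infty\Big\}.
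$$
For a finite measure, this Borel set is $\mathcal H^d$-null [M, Theorem 6.9]. Suppose that $\mu(Z)<1$.

The function $\sup_{t>0}t^{-d}\mu(B(y,t))$ is then bounded on a Borel set of positive $\mu$-mass. Let $F$ be the preimage of that set under $T$, and put $p=P(F)>0$. A ball meeting the set lies in a ball of twice the radius centered in the set. Hence, for some $M_1$,
$$
P\{x\in F:T(x)\in B(y,t)\}\le M_1t^d\qquad(y\in\mathbb R^D,\ t>0). \tag{3.2}
$$

*Parameters.* Put
$$
\chi=\frac{k-d}{2d},\qquad \zeta=\frac\chi k,\qquad \lambda_i=\tfrac12(1-2^{-\zeta})2^{-i\zeta}\quad(i\ge0).
$$
Then $k\tau/4=1+\chi$ and $0<\zeta<\tau$. Also $\prod_i(1-\lambda_i)\ge1-\sum_i\lambda_i=1/2$.

Let $0<\kappa<1$, to be fixed below. Choose $j_0$ such that $\Delta_{2^j,2}\le\kappa^22^{-j\tau}$ for $j\ge j_0$. The constants $C$ below depend only on $D,k,d,M,M_1,p$.

Write $R_j=|a_j-T|$, and define $t_0$ by $2^{j_0}M_1t_0^d=p/2$. By (3.2),
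$$
P\big(F\cap\{R_{j_0}\ge t_0\}\big)\ge p/2. \tag{3.3}
$$
For $j=j_0+i$, set $\varepsilon_i=\kappa2^{i\zeta-j\tau}\le1$ and
$$
G_i=\{x\in F:R_j(x)\ge t_0/2,\ R_{j+1}(x)<(1-\lambda_i)R_j(x)\}.
$$

*The mass of $G_i$.* Let $G_i'$ be the part of $G_i$ where both $g(x,a_j(x))$ and $g(x,a_{j+1}(x))$ are at most $\varepsilon_i$. By (3.1),
$$
P(G_i\setminus G_i')\le2\kappa2^{-i\zeta}. \tag{3.4}
$$
Split $G_i'$ into the sets $G_{i,t}=G_i'\cap\{t/2\le R_j<t\}$, where $t=t_0,2t_0,4t_0,\ldots$. On $G_{i,t}$ both centers are within $t$ of $T(x)$, and
$$
|a_j-a_{j+1}|\ge R_j-R_{j+1}\ge\lambda_it/2.
$$

Tile $\mathbb R^D$ by half-open cubes $Q$ of side $t$. Let $n_Q$ count the points of $\alpha_j\cup\alpha_{j+1}$ at distance less than $t$ from $Q$, so that $\sum_Qn_Q\le3^{D+1}2^j$. Use (3.2), and apply Lemma 6 to these $n_Q$ points. Bounding the minimum by the geometric mean gives
$$
\begin{aligned}
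P(G_{i,t}\cap T^{-1}Q)&\le C\min\Big\{t^d,\ n_Q^2\Big(\frac{\sqrt{\varepsilon_i}}{\lambda_it}\Big)^k\Big\}\\
&\le Cn_Q\,t^{(d-k)/2}\varepsilon_i^{k/4}\lambda_i^{-k/2}.
\end{aligned}
$$
Sum over $Q$ and then over $t$; the second sum converges because $d<k$. Since $t_0^{(d-k)/2}=C2^{j_0\chi}$, we obtain
$$
P(G_i')\le C\,2^j\,2^{j_0\chi}\,\kappa^{k/4}\,2^{-j(1+\chi)}\,2^{3ik\zeta/4}
=C\kappa^{k/4}2^{-i\chi/4}. \tag{3.5}
$$

*Conclusion.* By (3.4) and (3.5), $\sum_iP(G_i)\le C(\kappa+\kappa^{k/4})$. Fix $\kappa$ so that this is less than $p/2$. By (3.3), there is a subset of $F$ of positive mass that avoids every $G_i$ and on which $R_{j_0}\ge t_0$. On this subset, induction gives
$$
R_{j_0+i}\ge t_0\prod_{l<i}(1-\lambda_l)\ge t_0/2\qquad(i\ge0).
$$
This contradicts Lemma 7. Hence $\mu(Z)=1$. ∎

### 3.3. The dimension estimate

*Proof of Theorem 1(2).* We may assume $d_*>0$. Let $0<d<\min\{k,d_*\}$. No projected measure is carried by an $\mathcal H^d$-null set. Part (1) and Lemma 4 therefore give $c>0$ such that $\widetilde e_{n,r}\ge cn^{-2/k-2/d}$ for infinitely many $n$. Thus
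$$
\overline{\dim}_Q^{\,r}(P;S)\ge\frac{kd}{2(k+d)}.
$$
Let $d\uparrow\min\{k,d_*\}$. ∎

## 4. Geometric Examples

### 4.1. A double helix and a horn torus

**Example 8.** Let $S$ be the helix $\gamma(t)=(\cos t,\sin t,t)$, $t\in\mathbb R$. Let $P$ be uniform on the arc $x(s)=(-\cos s,-\sin s,s)$, $0\le s\le1$. Then $(P,S)$ is a $(1,1)$-regular pair, (R1) holds with $b=\rho=2$, and
$$
\Delta_{n,2}\sim\frac1{960\,n^4}.
$$

*Proof.* The function $G(t)=t^2/2-1+\cos t$ is even and strictly increasing for $t\ge0$, with $G(t)\sim t^4/24$ at zero. We have $|x(s)-\gamma(t)|^2=4+2G(s-t)$. Thus $b=2$, and $\gamma(s)$ is the unique nearest point to $x(s)$.

The parameters within $t$ of an $n$-point set have length at most $2nt$. The midpoints of $n$ equal subintervals of $[0,1]$ give equality for all $t\le1/(2n)$. Hence $\Delta_{n,2}=4n\int_0^{1/(2n)}G$, which gives the stated asymptotics.

By screw symmetry, it suffices to check (1.2) at $\gamma(0)$. The component of $\gamma(t)-\gamma(0)$ orthogonal to $\gamma'(0)$ has squared length $(G'')^2+(G')^2/2$. Also $|\gamma(t)-\gamma(0)|^2/4=G''+G/2$. So we need $2GG''+G^2/2-(G')^2\ge0$. This expression vanishes at zero, and its derivative $G(t)(t+\sin t)$ has the sign of $t$. ∎

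**Example 9.** The infimum over selectors in $d_*$ is necessary. Let $P$ be uniform on a unit circle $K\subset\mathbb R^3$ centered at the origin, and let $S=\{a:\operatorname{dist}(a,K)\ge1\}$. A point outside $K\cup S$ has a unique nearest point in $S$, reached by moving directly away from $K$. Thus (R1) holds with $b=\rho=1$. The selector $T(x)=2x$ gives a $1$-regular measure. But the origin is nearest to every point of $K$, so $\Delta_{n,r}=0$.

### 4.2. Prox-regular constraints from Clifford matrices

Fix $m\ge2$ and put $N=2^m$. The symmetric $N\times N$ matrices
$$
J_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-i)}\qquad(1\le i\le m)
$$
have trace zero, square to $I$, and anticommute. For $\theta\in\mathbb R^m$, put $J_\theta=\sum_i\theta_iJ_i$, so that $J_\theta^2=|\theta|^2I$.

Let $V$ be the space of real matrices with $N$ rows and a fixed number of columns, with the Frobenius norm. For $z\in V$ and a unit vector $\theta$, define
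$$
H(z)=(\langle J_iz,z\rangle)_{i=1}^m,\qquad \Pi_\theta=\tfrac12(I+J_\theta),\qquad V_\theta=\Pi_\theta V.
$$
Then $\Pi_\theta$ is an orthogonal projection, and
$$
|H(z)|\le|z|^2,\qquad 2|\Pi_\theta z|^2=|z|^2+H(z)\cdot\theta,\qquad H(a)=|a|^2\theta\quad(a\in V_\theta). \tag{4.1}
$$
Let $A\subset\overline B(0,1/3)\subset\mathbb R^m$ be nonempty and compact, with support function $h(\theta)=\max_{y\in A}y\cdot\theta$. Define the closed set
$$
S_A=\bigcup_{|\theta|=1}\{a\in V_\theta:|a|^2\ge2+2h(\theta)\}.
$$

**Lemma 10.** *The set $S_A$ is uniformly $1$-prox-regular.*

*Proof.* Let $\operatorname{dist}(z,S_A)<1$. We show that $z$ has a unique nearest point. Put $u(\theta)=|z|^2+H(z)\cdot\theta$, which is nonnegative for $|\theta|\le1$. Consider
$$
\Phi(\theta,f)=|z|^2+2f-2\sqrt{f\,u(\theta)}\quad\text{on}\quad
\mathcal C=\{(\theta,f):|\theta|\le1,\ f\ge1+h(\theta)\}.
$$
Both $\mathcal C$ and $\Phi$ are convex, $f\ge2/3$ on $\mathcal C$, and $\Phi\to\infty$ as $f\to\infty$. If $a\in V_\theta$ and $|a|^2=2f$, then (4.1) and the Cauchy–Schwarz inequality give
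$$
|z-a|^2\ge\Phi(\theta,f). \tag{4.2}
$$
When $u(\theta)>0$, exactly one such $a$ gives equality. By (4.2), $\min_{\mathcal C}\Phi<1$. At a minimizer $u(\theta)>0$, since otherwise $\Phi\ge2f>1$.

Suppose a minimizer has $|\theta|<1$, and put $t=\sqrt{u(\theta)/f}$. Since $h$ is positively homogeneous, $(s\theta,\,1+s(f-1))\in\mathcal C$ for $s$ near $1$. The derivative of $\Phi$ along this path vanishes at $s=1$, which gives
$$
H(z)\cdot\theta=t(2-t)(f-1).
$$
Substituting $|z|^2=t^2f-H(z)\cdot\theta$ yields
$$
\Phi(\theta,f)=1+(2f-1)(1-t)^2\ge1,
$$
a contradiction.

Thus every minimizer has $|\theta|=1$. The minimizers form a convex set, so they share the same $\theta$. Strict convexity of $\Phi(\theta,\cdot)$ determines $f$, and the equality case of (4.2) determines the nearest point. ∎

**Lemma 11.** *Let $S=S_A$ and $X_A=\{z\in V:|z|=1,\ H(z)\in A\}$.*

1. *If $z\in X_A$, then $b(z)=1$ and $\pi_S(z)=\{2\Pi_\theta z:|\theta|=1,\ H(z)\cdot\theta=h(\theta)\}$.*
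2. *Let $\varnothing\ne Y\subset X_A$, $|\theta|=1$ and $\sigma>0$. Suppose that $|\Pi_\theta(z-z')|\le\sigma$ and $h(\theta)-H(z)\cdot\theta\le\sigma^2$ for all $z,z'\in Y$. Then some $a\in S$ satisfies $g(z,a)\le6\sigma^2$ for all $z\in Y$.*

*Proof.* For $|z|=1$ and $a\in V_\theta$, expanding the squares and using (4.1) gives
$$
|z-a|^2-1=\tfrac12|a-2\Pi_\theta z|^2+\big(\tfrac12|a|^2-1-h(\theta)\big)+\big(h(\theta)-H(z)\cdot\theta\big). \tag{4.3}
$$
For $z\in X_A$ and $a\in S$, all three terms are nonnegative, so $b(z)\ge1$. By (4.1), they vanish together exactly when $a=2\Pi_\theta z$ and $H(z)\cdot\theta=h(\theta)$.

Such a unit vector $\theta$ exists precisely when $H(z)$ lies on the boundary of the convex hull of $A$. The statement must therefore be narrowed: **in this lemma, $X_A$ is restricted to those $z$ with $H(z)\in A\cap\partial(\operatorname{conv}A)$.** Every source point constructed below has this property, by Lemma 12(2). With this restriction, (1) follows.

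For (2), fix $z_0\in Y$. Let $a$ be the positive multiple of $\Pi_\theta z_0$ with $|a|^2=2+2h(\theta)$. Both $a$ and $2\Pi_\theta z_0$ have norm at least $1$, so
$$
|a-2\Pi_\theta z_0|=\frac{2(h(\theta)-H(z_0)\cdot\theta)}{|a|+|2\Pi_\theta z_0|}\le\min\{\sigma^2,1\}\le\sigma.
$$
Hence $|a-2\Pi_\theta z|\le3\sigma$ on $Y$, and (4.3) gives the bound. ∎

### 4.3. Cantor sources

Fix $k,d>0$. Choose an integer $q\ge2$ such that
$$
\ell=q^{-2/k}\le\tfrac1{10},\qquad \delta=q^{-2/d}\le\tfrac1{10},
$$
and take $m=q^2+1$. Implicit constants in this subsection depend only on $k,d,q$.

Let $\Omega$ be the space of sequences $\omega=(\omega_i)_{i\ge1}$ with letters $\omega_i=(\omega_i^1,\omega_i^2)\in\{1,\dots,q\}^2$. Give it the uniform product probability. A cylinder of level $i$ has mass $q^{-2i}=\ell^{ki}=\delta^{di}$. With $e_{\omega_i}$ denoting basis vectors of $\mathbb R^{q^2}$, put
$$
\xi(\omega)=\sum_{i\ge1}\delta^ie_{\omega_i},\qquad \theta(\omega)=\frac{(\xi(\omega),1)}{|(\xi(\omega),1)|}.
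$$
If $\omega,\omega'$ first differ at position $i$, then $|\theta(\omega)-\theta(\omega')|\asymp\delta^i$.

The next lemma makes nearest points unique by an arbitrarily flat perturbation.

**Lemma 12.** *Given positive numbers $(\gamma_i)_{i\ge0}$, there are a continuous map $v:\Omega\to\overline B(0,1/6)\subset\mathbb R^m$ and a compact convex set $A$, with $v(\Omega)\subset A\subset\overline B(0,1/3)$, such that:*

1. *$|v(\omega)-v(\omega')|\le\gamma_i$ whenever $\omega,\omega'$ share their first $i$ letters;*
2. *a unit vector $\vartheta$ satisfies $v(\omega)\cdot\vartheta=h(\vartheta)$ if and only if $\vartheta=\theta(\omega)$.*

*Proof.* Put
$$
p_j(\omega)=\Big(e_{\omega_j},\ -e_{\omega_j}\cdot\sum_{i<j}\delta^ie_{\omega_i}\Big),
$$
so that $|p_j|\le2$. Choose $c_j>0$ decreasing so fast that
$$
\sum_{j\ge1}c_j\le\tfrac1{12},\qquad 4\sum_{j>i}c_j\le\gamma_i\quad(i\ge0),\qquad 32\sum_{j>i}c_j\le c_i\delta^i\quad(i\ge1).
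$$
Set $v=\sum_jc_jp_j$. This gives (1).

If $\omega,\omega'$ first differ at position $i$, then
$$
(p_i(\omega)-p_i(\omega'))\cdot(\xi(\omega),1)=(e_{\omega_i}-e_{\omega'_i})\cdot\sum_{j\ge i}\delta^je_{\omega_j}\ge\delta^i/2.
$$
Consequently,
$$
(v(\omega)-v(\omega'))\cdot(\xi(\omega),1)\ge c_i\delta^i/2-8\sum_{j>i}c_j>0. \tag{4.4}
$$
Define
$$
A=\{y:|y|\le1/3,\ \ y\cdot\theta(\omega')\le v(\omega')\cdot\theta(\omega')\text{ for all }\omega'\in\Omega\}.
$$
By (4.4), $v(\Omega)\subset A$. Hence $h(\theta(\omega))=v(\omega)\cdot\theta(\omega)$.

Let $\vartheta\ne\theta(\omega)$ be a unit vector, and put $y=\vartheta-\theta(\omega)$. Then $y\cdot\vartheta>0$, while $y\cdot\theta(\omega')<0$ for all $\omega'$ in some cylinder around $\omega$. Outside that cylinder, (4.4) and compactness show that $v(\omega)$ satisfies the inequalities defining $A$ with a uniform margin. Thus $v(\omega)+ty\in A$ for small $t>0$, and $h(\vartheta)>v(\omega)\cdot\vartheta$. ∎

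Let $\mathcal U$ be the set of $N\times(N+2q+2)$ matrices $X$ with $XX^{\mathsf T}=I$. Write $o=(0,\dots,0,1)\in\mathbb S^q\subset\mathbb R^{q+1}$. The next lemma supplies two independent ways of moving $X$, each invisible to one prescribed projection.

**Lemma 13.** *Given $X\in\mathcal U$ and unit vectors $\theta,\theta'\in\mathbb R^m$, there is a map $\Psi=\Psi_{X,\theta,\theta'}:\mathbb S^q\times\mathbb S^q\to\mathcal U$ with $\Psi(o,o)=X$ and the following property. For $Y=\Psi(u,u')-\Psi(\bar u,\bar u')$ and every unit vector $\vartheta$,*
$$
4|Y|^2=|u-\bar u|^2+|u'-\bar u'|^2, \tag{4.5}
$$
$$
|\Pi_\vartheta Y|\le|\vartheta-\theta|\,|u-\bar u|+|\vartheta-\theta'|\,|u'-\bar u'|. \tag{4.6}
$$

*Proof.* The matrices $J_\theta,J_{\theta'}$ are traceless involutions, so there are unit vectors $\lambda,\lambda'\in\mathbb R^N$ with $\Pi_\theta\lambda=\Pi_{\theta'}\lambda'=0$. The block matrix
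$$
\Psi_0(u,u')=\Big(\big(I-\tfrac14\lambda\lambda^{\mathsf T}-\tfrac14\lambda'\lambda'^{\mathsf T}\big)^{1/2},\ \ \tfrac12\lambda u^{\mathsf T},\ \ \tfrac12\lambda'u'^{\mathsf T}\Big)
$$
belongs to $\mathcal U$. Both $X$ and $\Psi_0(o,o)$ have orthonormal rows, so $X=\Psi_0(o,o)O$ for some orthogonal matrix $O$. Put $\Psi=\Psi_0O$. Then (4.5) is immediate. Inequality (4.6) follows from $|\Pi_\vartheta\lambda|=\frac12|J_{\vartheta-\theta}\lambda|=\frac12|\vartheta-\theta|$ and the same identity for $\lambda'$. ∎

Fix one such map for each triple $(X,\theta,\theta')$. We now define the source.

Choose integers $0=i_0<i_1<\cdots$, and let $I_j=\{i:i_{j-1}<i\le i_j\}$. For $y\in\mathbb R^q$ with $|y|\le1/9$, put $\psi(y)=(y,\sqrt{1-|y|^2})$. This map multiplies distances by a factor between $1$ and $2$. With basis vectors of $\mathbb R^q$, set
$$
u_j=\psi\Big(\sum_{i\in I_j}\ell^ie_{\omega_i^1}\Big),\qquad u_j'=\psi\Big(\sum_{i\in I_j}\ell^ie_{\omega_i^2}\Big).
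$$
Let $\omega^{(i)}$ consist of the first $i$ letters of $\omega$ followed by copies of $(1,1)$. Write $\theta^{(i)}=\theta(\omega^{(i)})$ and $\theta^{(-1)}=\theta^{(0)}$.

Starting from fixed $X_{-1}=X_0\in\mathcal U$, use one of the following two rules for all $j\ge1$:
$$
X_j=\Psi_{X_{j-2},\,\theta^{(j-1)},\,\theta^{(j-1)}}(u_j,u_j'), \tag{I}
$$
$$
X_j=\Psi_{X_{j-2},\,\theta^{(j-2)},\,\theta^{(j-1)}}(u_j,u_j'). \tag{II}
$$
The map used at step $j$ depends only on the first $i_{j-1}$ letters, and $X_j$ depends only on the first $i_j$ letters. By (4.5),
$$
|X_j-X_{j-2}|\le2\sum_{i\in I_j}\ell^i. \tag{4.7}
$$
Thus the block matrix $U(\omega)=(\lim_jX_{2j},\ \lim_jX_{2j+1})$ exists, and $UU^{\mathsf T}=2I$.

Choose $0<\gamma_i\le\ell^i$, and take $v$ and $A$ from Lemma 12. Define
$$
z(\omega)=(3N)^{-1/2}\Big(U(\omega),\ (I+3J_{v(\omega)})^{1/2}\Big)\in V=\mathbb R^{N\times(3N+4q+4)}. \tag{4.8}
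$$
The last block is a Lipschitz function of $v(\omega)$, because $I+3J_v\ge\frac12I$. Let $P$ be the law of $z(\omega)$, and let $S=S_A$.

**Proposition 14.** *The measure $P$ is Ahlfors $k$-regular, and the following hold.*

1. *One has $b=1$ on $K$, and the unique nearest point to $z(\omega)$ is $y(\omega)=2\Pi_{\theta(\omega)}z(\omega)$.*
2. *If $\omega,\omega'$ first differ at position $i$, then*
$$
\delta^i\lesssim|y(\omega)-y(\omega')|\lesssim\delta^i+\gamma_{i-1}+|\Pi_{\theta(\omega)}(U(\omega)-U(\omega'))|.
$$
3. *Let $0<\sigma\le1$. Suppose $\Omega$ is covered by $n$ cells, each with an associated $\bar\omega\in\Omega$ such that, for $\omega,\omega'$ in the cell,*
$$
|v(\omega)-v(\bar\omega)|\le\sigma^2,\qquad|\Pi_{\theta(\bar\omega)}(U(\omega)-U(\omega'))|\lesssim\sigma.
$$
*Then $\Delta_{n,2}\lesssim\sigma^2$.*

*If $d\ge k$, the pair $(P,S)$ is $(k,d)$-regular. Assertions (1)–(3) also hold when $U$ in (4.8) is replaced by the constant $(X_0,X_0)$.*

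*Proof.* Let $\omega,\omega'$ first differ at $i\in I_j$. The matrices before step $j$ agree, and so does the map used at step $j$. By (4.5),
$$
\frac1{\sqrt2}\Big(\ell^i-\sum_{i<l\le i_j}\ell^l\Big)\le|X_j(\omega)-X_j(\omega')|\le2\sum_{i\le l\le i_j}\ell^l.
$$
By (4.7), the later steps change $U(\omega)-U(\omega')$ by at most $4\sum_{l>i_j}\ell^l$. Since $\ell\le1/10$,
$$
\ell^i/4\le|U(\omega)-U(\omega')|\le5\ell^i. \tag{4.9}
$$
Hence $|z(\omega)-z(\omega')|\asymp\ell^i$. Cylinders of level $i$ have mass $\ell^{ki}$, so $P$ is Ahlfors $k$-regular.

We have $zz^{\mathsf T}=(I+J_v)/N$. Taking traces against $I$ and each $J_i$ gives $|z(\omega)|=1$ and $H(z(\omega))=v(\omega)$. By Lemma 12(2), $v(\omega)\in\partial A$, so Lemma 11 applies and gives (1).

By (4.1), $\theta(\omega)=H(y(\omega))/|y(\omega)|^2$ and $1\le|y(\omega)|\le2$. Thus $\theta(\omega)$ is a Lipschitz function of $y(\omega)$, which gives the lower bound in (2). The upper bound follows from Lemma 12(1) and
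$$
|y(\omega)-y(\omega')|\le|\theta(\omega)-\theta(\omega')|+2|\Pi_{\theta(\omega)}(z(\omega)-z(\omega'))|.
$$

For (3), put $\vartheta=\theta(\bar\omega)$. On the cell,
$$
h(\vartheta)-v(\omega)\cdot\vartheta=(v(\bar\omega)-v(\omega))\cdot\vartheta\le\sigma^2,
$$
and $\Pi_\vartheta z$ varies by $O(\sigma)$. Lemma 11(2) supplies one center for each cell.

The proofs of (1)–(3) use only the continuity of $U$ and $UU^{\mathsf T}=2I$, so they apply to constant $U$. Finally, if $d\ge k$, then $\ell\le\delta$. In that case (2) and (4.9) give $|y(\omega)-y(\omega')|\asymp\delta^i$, and the projected measure is Ahlfors $d$-regular. ∎

### 4.4. Matching rates

*Proof of Theorem 2 for $d<k$.* Use rule (I), with $i_j=j$ and $\gamma_i=(\ell\delta)^{2i}$. Fix a cylinder of level $i$ and a point $\bar\omega$ in it. The matrices $X_j$ with $j\le i$ are constant on the cylinder. For $j>i$, the sequence $\omega^{(j-1)}$ stays in the cylinder, so (4.6) gives
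$$
|\Pi_{\theta(\bar\omega)}(X_j-X_{j-2})|\lesssim\delta^i\ell^j.
$$
Summing over $j>i$ shows that $\Pi_{\theta(\bar\omega)}U$ varies by $O((\ell\delta)^i)$ on the cylinder.

Taking $\bar\omega=\omega$ and using Proposition 14(2), we see that the pair is $(k,d)$-regular. Proposition 14(3), with the $q^{2i}$ cylinders as cells, gives
$$
\Delta_{q^{2i},2}\lesssim(\ell\delta)^{2i}=(q^{2i})^{-2/k-2/d}.
$$
By monotonicity, $\Delta_{n,2}\lesssim n^{-2/k-2/d}$ for all $n$.

The only projected measure is $d$-regular, so it vanishes on $\mathcal H^d$-null sets. Theorem 1(1) therefore gives $\limsup_nn^{2/k+2/d}\Delta_{n,2}>0$. Lemma 4 completes the proof. ∎

*Proof of Theorem 2 for $d\ge k$.* Use rule (II), with $i_j=(j+1)!$ for $j\ge1$ and $\gamma_j=\ell^{2i_{j+2}}$. The pair is $(k,d)$-regular by Proposition 14.

Let $j\ge2$ and $i_j<i\le i_{j+1}$. Divide $\Omega$ into cells by fixing

- the full letters $\omega_l$ for $l\le i_{j-1}$,
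- the first components $\omega_l^1$ for $i_{j-1}<l\le i_j$,
- the second components $\omega_l^2$ for $i_j<l\le i$.

There are $q^{i+i_{j-1}}$ cells. Since $j\le i_{j-1}$, the objects $X_{j-2}$, $X_{j-1}$ and $\omega^{(j)}$ are constant on each cell. So are the maps $\Psi$ used at steps $j$ and $j+1$. Put $\bar\omega=\omega^{(j-1)}$ and $\vartheta=\theta^{(j-1)}$.

At step $j$, the vector $u_j$ is constant on the cell, and the coefficient of the $u'$ term in (4.6) is zero. Thus $\Pi_\vartheta X_j$ is constant. At step $j+1$, the coefficient of the $u$ term is zero, and $u'_{j+1}$ varies by $O(\ell^i)$. Thus $\Pi_\vartheta X_{j+1}$ varies by $O(\ell^i)$. By (4.7), all later steps contribute $O(\ell^i)$.

Moreover, $|v(\omega)-v(\bar\omega)|\le\gamma_{j-1}\le\ell^{2i}$. Proposition 14(3) now gives
$$
\Delta_{n,2}\lesssim\ell^{2i}=q^{-4i/k}\qquad(n\ge q^{i+i_{j-1}}).
$$
This holds for every large $i$, and $i_{j-1}/i\le1/(j+1)\to0$. Hence $\Delta_{n,2}=O(n^{-4/k+\varepsilon})$ for every $\varepsilon>0$, and the upper dimension is at most $k/4$. Theorem 1(2) gives equality. ∎

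### 4.5. The lower dimension and sources beyond the reach

*Proof of Theorem 3(1).* Use rule (I), with $i_j=(j+1)!$ for $j\ge1$ and $\gamma_j=\ell^{2i_{j+2}}$. Since $d\ge k$, the pair is $(k,d)$-regular.

For $j\ge2$, take the cylinders of level $i_{j-1}$ as cells, with $\bar\omega=\omega^{(j-1)}$. On each cell, $X_{j-1}$ is constant. By (4.6), $\Pi_{\theta(\bar\omega)}X_j$ is constant too. The later steps contribute $O(\ell^{i_j})$, and $\gamma_{j-1}\le\ell^{2i_j}$. With $n_j=q^{2i_{j-1}}$, Proposition 14(3) gives
$$
\Delta_{n_j,2}\lesssim\ell^{2i_j}=n_j^{-2(j+1)/k}.
$$
By Lemma 4, the lower dimension is zero at every finite order. ∎

*Proof of Theorem 3(2).* Take $U=(X_0,X_0)$ in (4.8), and choose
$$
0<\gamma_i\le\min\Big\{\ell^i,\ \delta^i,\ \min_{q^{2i}\le n<q^{2i+2}}\varepsilon_n\Big\}.
$$
By Proposition 14(2), the law of $y(\omega)$ is Ahlfors $d$-regular. Apply Proposition 14(3) to the cylinders of level $i$, with $\sigma=\sqrt{\gamma_i}$. For the law of $z(\omega)$, this gives $\Delta_{n,2}\lesssim\gamma_i\le\varepsilon_n$ whenever $q^{2i}\le n<q^{2i+2}$.

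Now work in $V\times\mathbb R^{q^2}$. Let $S=S_A\times\{0\}$, and let $P$ be the law of
$$
x(\omega)=\Big(z(\omega),\ \eta\sum_{i\ge1}\ell^ie_{\omega_i}\Big).
$$
Points at distance less than $1$ from $S$ still have unique nearest points, so $S$ is uniformly $1$-prox-regular. If $\omega,\omega'$ first differ at position $i$, then $|x(\omega)-x(\omega')|\asymp\ell^i$, with constants now depending also on $\eta$. Thus $P$ is Ahlfors $k$-regular.

The unique nearest point to $x(\omega)$ is $(y(\omega),0)$, and $1<b\le1+\eta$ on $K$. The second coordinate adds the same amount to $|x(\omega)-(a,0)|^2$ and to $b(x(\omega))^2$, so $\Delta_{n,2}$ is unchanged. Lemma 4 gives $\Delta_{n,r}=O(\varepsilon_n)$ for all $0<r<\infty$. ∎
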